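\documentclass{article}

\usepackage[margin=1in,a4paper]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FWER}{\mathrm{FWER}}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}

\title{A short proof of family-wise error control\\ for comparing many functional means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When many curves are recorded on each subject, their means can be tested simultaneously by bootstrapping the largest of their $L^2$ statistics. Decker, Kong and Volgushev proved that this procedure controls the family-wise error rate even when the curves far outnumber the subjects. We give a short, self-contained proof of their theorem. The argument works directly on the observation grid, with no truncation of Karhunen--Lo\`eve expansions and no approximation of balls by polytopes. It treats both cases of the theorem at once and gives a stronger conclusion. For $n$ subjects, $K$ curves and $N$ bootstrap draws, the error in the level is at most of order $n^{-1/6}\log^{5/2}(Kn)+N^{-1}$ once the number of grid points exceeds a constant, and no lower bound on the decay of the eigenvalues is needed.
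\end{abstract}

\section{Introduction}\label{sec:intro}

Many studies record a large number of curves on each observational unit. A brain scan yields one signal for every region of an atlas, and a network of weather stations yields one annual profile for every site. A basic task is to decide which of these curves change in mean between two conditions, while holding the probability of any false rejection at a prescribed level.

Tests that maximize finitely many linear statistics can be calibrated by the multiplier bootstrap theory of \citet{CCK13,CCK17}. For instance, \citet{XY20} maximize over coordinates, and \citet{X23} maximizes over prescribed projections of the curves. \citet{DKV25} instead take the full $L^2$ norm in time and the maximum over the $K$ curves. Their main theorem bounds the error in the level of this test without restricting the dependence between curves. Its proof replaces sums over the grid by integrals, truncates the Karhunen--Lo\`eve expansions at a growing level $M$, approximates a product of $K$ balls in $\R^M$ by a polytope, and applies a reworked central limit theorem for maxima to the faces of that polytope. The argument is supported by some forty lemmas, and it splits into two cases according to the assumptions on the eigenvalues.

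The contribution of this article is a proof in which none of these reductions occurs. We compare the statistic and its bootstrap version with a single Gaussian vector on the observation grid, and two observations make the comparison independent of the size of the grid. First, the indicator of a product of Euclidean balls has an explicit smoothing whose derivatives are bounded independently of the number and the dimension of the balls. Second, the required anti-concentration follows from adding a small independent copy to the Gaussian vector. One interpolation formula then gives both the Gaussian approximation and the validity of the bootstrap. Apart from textbook facts, the only result we quote is the Marcinkiewicz--Zygmund inequality. Since there is no truncation level to balance, the resulting rate is also better. The origins of the individual ideas are recorded in Remark~\ref{rem:credit}.

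Section~\ref{sec:method} recalls the test. Section~\ref{sec:theory} states the results, discusses related work and outlines the argument. Complete proofs follow in the supplement. For the power of the test, simulations and an application, we refer to \citet{DKV25}.

\section{Motivation and methodology}\label{sec:method}

\subsection{Motivation}

In the imaging study of \citet{DKV25}, each of $n$ participants performs two tasks while activity is recorded in $K$ brain regions. Write $f_i^k$ for the difference between the two curves of participant $i$ in region $k$, and $\mu^k$ for its mean function. The aim is to find the regions in which the hypothesis $H_0^k:\mu^k\equiv0$ fails. The global null $H_0^{global}$ is the intersection of $H_0^1,\dots,H_0^K$.

\subsection{The testing procedure}

The data are $Z_i^{k,\ell}=f_i^k(t_\ell)$, where $t_\ell=\ell/T$ and $\ell=1,\dots,T$. With $\bar Z^{k,\ell}=n^{-1}\sum_{i}Z_i^{k,\ell}$ and $e\in\R^n$, put
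\[
T_n^k:=\frac nT\sum_{\ell=1}^T(\bar Z^{k,\ell})^2,\qquad
T_n(e):=\max_{k\le K}\frac1T\sum_{\ell=1}^T\Big(\frac1{\sqrt n}\sum_{i=1}^ne_i[Z_i^{k,\ell}-\bar Z^{k,\ell}]\Big)^2 .
\]
Draw $e^1,\dots,e^N\sim N(0,I_n)$ independently of each other and of the data, and let $\hat F$ be the empirical distribution function of $T_n(e^1),\dots,T_n(e^N)$. At level $\gamma\in(0,1)$, the procedure rejects $H_0^k$ when $1-\hat F(T_n^k)<\gamma$. Its family-wise error rate is
\[
\FWER_\gamma:=\Pr\big(1-\hat F(T_n^k)<\gamma\text{ for some $k$ with }\mu^k\equiv0\big).
\]

\section{Theoretical guarantees}\label{sec:theory}

\textit{Notation.} We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For $x=(x^1,\dots,x^K)\in(\R^T)^K$, the mixed norm is $\|x\|:=\max_k|x^k|$. The sub-exponential norm of a random variable is $\|\cdot\|_{\Psi_1}$, and $y^+:=\max\{y,0\}$.

\smallskip

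The conditions below are those of \citet{DKV25}.

\begin{assumption}
We have $f_i^k=\tilde f_i^k+\mu^k$, where the $\mu^k$ are continuous and $\tilde f_1,\dots,\tilde f_n$ are independent copies of a centered random element $\tilde f=(\tilde f^1,\dots,\tilde f^K)$ of $(C[0,1])^K$. Let $\phi_j^k$ be the $j$th Karhunen--Lo\`eve score of $\tilde f^k$. For constants $q\in(0,1]$, $\beta>\alpha>1/2$ and $C_H,C_\phi,v_-,C_2>0$, consider the following conditions.
\begin{itemize}
\item[(A1)] Each $\tilde f^k$ has finite variance at some point, and $\|\tilde f^k(t)-\tilde f^k(t')\|_{\Psi_1}\le C_H|t-t'|^q$ for all $t,t'$.
\item[(A2)] $\|\phi_j^k\|_{\Psi_1}\le C_\phi j^{-\alpha}$ for all $k,j$.
\item[(A3)] $\max_k\max_j\Var(\phi_j^k)>v_-$.
\item[(A4)] $\min_k\Var(\phi_j^k)\ge C_2j^{-\beta}$ for all $j$.
\end{itemize}
\end{assumption}

We call $q,C_H,\alpha,C_\phi,v_-$ the model parameters. Condition (A4) is listed only so that the original theorem can be stated. Our proof never uses it.

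\begin{theorem}[Control of family-wise error rate]\label{thm:main}
Let (A1)--(A3) hold with $\alpha>1/2$. There are constants $T_0$, depending only on the model parameters, and $C_\gamma$, depending only on these and on $\gamma$, such that for all $n\ge3$, $K\ge1$, $T\ge T_0$ and $N\ge1$,
\begin{equation}\label{eq:main}
\FWER_\gamma-\gamma\le C_\gamma\Big(\frac{\log^{5/2}(Kn)}{n^{1/6}}+\frac1N\Big).
\end{equation}
Under $H_0^{global}$, the same bound holds for $|\FWER_\gamma-\gamma|$.
\end{theorem}

Thus the level is asymptotically controlled whenever $\log K=o(n^{1/15})$ and $N\to\infty$, and the grid need not grow with $n$. The rates obtained by \citet{DKV25} are
\begin{align*}
d_n&:=\log^3(K+2)\log^3(n)\log(n(K+1))\Big[n^{\frac{1-\alpha}{6\alpha-1}}+n^{\frac1{12\alpha-2}}T^{-q}\Big]+\sqrt{\frac{\log N}N},\\
\tilde d_n&:=\log^{3+\frac{3\beta}{2\alpha-1}}(n)\log^{\frac72+\frac{3\beta}{2\alpha-1}}(K+2)\Big[n^{\frac{1/2-\alpha}{6\alpha-1}}+T^{-q}\Big]+\sqrt{\frac{\log N}N}.
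\end{align*}
Both dominate the rate in \eqref{eq:main}, which gives their theorem.

\begin{corollary}[Theorem 1 of \citealp{DKV25}]\label{cor:dkv}
Let (A1)--(A3) hold with $\alpha>1$. There is a constant $C_\gamma$, depending only on $\gamma$ and the model parameters, such that for all $n\ge3$, $K\ge1$, $T\ge1$ and $N\ge2$,
\[
\FWER_\gamma\le\gamma+C_\gamma d_n,\qquad\text{and}\qquad|\FWER_\gamma-\gamma|\le C_\gamma d_n\quad\text{under }H_0^{global}.
\]
If (A1)--(A4) hold with $\alpha>1/2$, both bounds hold with $\tilde d_n$ in place of $d_n$.
\end{corollary}

\begin{remark}[On the ranges of $N$ and $T$]
The original statement also lists $N=1$, where it fails because $\log 1=0$. Indeed, for $N=1$ the rejection rule is $T_n(e^1)\le T_n^k$ whatever the level, while $d_n,\tilde d_n\to0$ for $K=1$ and $T\ge n^{1/q}$. One sequence of probabilities would then converge to every $\gamma$. If $\log N$ is replaced by $\log(N+1)$, the corollary follows from Theorem~\ref{thm:main} for all $N\ge1$.

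The restriction $T\ge T_0$ in Theorem~\ref{thm:main} cannot be dropped. If $K=T=1$ and $f_i^1(t)$ is a standard normal multiple of $\sin(\pi t)$, all observations vanish and the test always rejects.
\end{remark}

\begin{remark}[Related work on maxima of $L^2$ statistics]
We know of no proof of Corollary~\ref{cor:dkv} other than the original one. \citet{BD26} obtain family-wise error bounds for change-point tests in many functional time series. They allow temporal dependence, but assume polynomial upper and lower bounds on the nonzero eigenvalues, and their rates depend on both exponents. \citet{CK26} treat anti-concentration and Gaussian comparison for intersections of projected balls, together with a central limit theorem for laws that admit a weak score. Conditions (A1)--(A3) impose no such regularity on the law. For maxima of finitely many linear forms, \citet{V26} gives density bounds that need no lower bound on the variances.
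\end{remark}

The proof of Theorem~\ref{thm:main} can be summarized as follows. Let $X_i\in(\R^T)^K$ have blocks $X_i^k:=T^{-1/2}(\tilde f_i^k(t_\ell))_{\ell\le T}$, let $\Sigma$ be its covariance matrix, and set
\begin{equation}\label{eq:W}
W:=\frac1{\sqrt n}\sum_{i=1}^nX_i,\qquad W^e:=\frac1{\sqrt n}\sum_{i=1}^ne_i(X_i-\bar X),\qquad G\sim N(0,\Sigma),
\end{equation}
where $\bar X=n^{-1}\sum_iX_i$ and $e\sim N(0,I_n)$. Under the global null there are just two approximations in distribution,
\[
\max_kT_n^k=\|W\|^2\ \stackrel{\mathcal D}{\approx}\ \|G\|^2\ \stackrel{\mathcal D}{\approx}\ \|W^e\|^2=T_n(e).
\]
For both, we replace the indicator of $\{\|x\|\le t\}$ by
\begin{equation}\label{eq:m}
m_t(x):=\exp\Big(-e^{-bt}\sum_{k=1}^K\cosh(b|x^k|)\Big),\qquad b:=n^{1/6}.
\end{equation}
The Hessian of $m_t$ sees a covariance error only through the traces and Frobenius norms of its blocks, and these can be estimated at rate $n^{-1/2}$ whatever the value of $T$. Up to logarithms, interpolating to $G$ costs $b^2n^{-1/2}+b^4n^{-1}$, and removing the smoothing costs $b^{-1}$.

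\begin{remark}[Sources of the ideas]\label{rem:credit}
Smoothing a maximum by a sum of exponentials and then interpolating is the method of \citet{CCK13,CCK15}. The hyperbolic cosine of a norm was used for martingale inequalities by \citet{P94}. The exchangeable-pair symmetry that removes the third-order term in Proposition~\ref{prop:approx} is due to \citet{FK21,FK22}, who also applied it to a single ball \citep{FK24}.

Inequality \eqref{eq:ac} bounds anti-concentration by an expected maximum, as in \citet{CCK15}. Its proof is a finite-difference counterpart of the argument by convexity and integration by parts in \citet[Theorems 1 and 2]{CK26}, which concerns functions with gradient of unit length. Perturbation by an independent copy appears in work on near-maximizers of Gaussian processes \citep{CDD13,O26}. From \citet{DKV25} we keep the reduction to the global null, the use of (A3) to stay away from the origin, and the idea that the maximizing direction is unlikely to have small variance. They prove the last property under (A4). Splitting the eigenvalues by size rather than by index makes that condition unnecessary.
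\end{remark}

\newpage
\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

\subsection{Additional notation used in the proofs}

Throughout, (A1)--(A3) hold with $\alpha>1/2$, and $n\ge3$. Constants $C$ depend only on the model parameters and may change between occurrences. Constants $C_s$ may also depend on $s$. Put
\[
L:=\log(Kn)>1,\qquad \eta:=L^{5/2}n^{-1/6}\ge1/n .
\]
For a random scalar, vector or matrix $Y$, let $\|Y\|_p:=(\E|Y|^p)^{1/p}$. The Euclidean and Frobenius inner products are written $\langle\cdot,\cdot\rangle$, and $\partial_u^j$ is the $j$th derivative along the vector $u$. For a $KT\times KT$ matrix $A$ with $T\times T$ blocks $A_{kl}$, define the norm
\[
\|A\|_\diamond:=\max\Big\{\max_{k,l}|A_{kl}|,\ \max_k|\Tr A_{kk}|\Big\}.
\]
The eigenvalues of $\Sigma_{kk}$ are $\lambda_{k1}\ge\dots\ge\lambda_{kT}$. Recall \eqref{eq:W}, let $(X_i')_{i\le n}$ be a copy of $(X_i)_{i\le n}$, and take the data, this copy, $e$ and $G$ to be independent. Set
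\[
\hat\Sigma:=\frac1n\sum_{i=1}^nX_iX_i^\top-\frac1nWW^\top,\qquad
\tilde\Sigma:=\frac1{2n}\sum_{i=1}^n(X_i-X_i')(X_i-X_i')^\top .
\]
Given the data, $W^e\sim N(0,\hat\Sigma)$. Finally, $F$ is the distribution function of $\|G\|$, and $F^e$ is the conditional distribution function of $\|W^e\|$ given the data.

\subsection{Proofs}

\subsubsection{Proof of Theorem~\ref{thm:main}}

We use Lemma~\ref{lem:grid}(iii), which supplies $T_0$, and Proposition~\ref{prop:approx}. Both are proved in Section~\ref{sec:technical}. Write $a:=1-\gamma$.

\medskip\noindent\textbf{Step 1: reduction to centered data}

Whatever the means are, $T_n(e)=\|W^e\|^2$. If $\mu^k\equiv0$, then $T_n^k=|W^k|^2$. Hence $\FWER_\gamma\le\Pr(\mathcal R)$ for the event $\mathcal R:=\{\hat F(\|W\|^2)>a\}$, with equality under the global null. It suffices to bound $|\Pr(\mathcal R^c)-a|$.

\medskip\noindent\textbf{Step 2: the variable $Q:=F^e(\|W\|)$ is nearly uniform away from zero}

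Let $s:=a\sqrt{v_-}/8$. By Lemma~\ref{lem:grid}(iii), $\|G\|$ dominates the absolute value of a normal variable with variance at least $v_-/4$, so $F(s)\le2s/\sqrt{v_-}=a/4$. No $|G^k|$ has an atom in $(0,\infty)$, so $F$ takes every value in $(a/4,1)$ somewhere on $(s,\infty)$.

Let $\eps=C_s\eta$ and the event $\Omega$ be as in Proposition~\ref{prop:approx}. We may assume $\eps<a/8$, since otherwise \eqref{eq:main} is trivial for large $C_\gamma$. Fix $u\in[a/2,1]$ and choose $t_->s$ with $F(t_-)=u-2\eps$. On $\Omega$, the inequality $\|W\|\le t_-$ implies $Q\le u-\eps$. Therefore $\Pr(Q<u)\ge u-3\eps-1/n$.

If $u+\eps<1$, choose $t_+>s$ with $F(t_+)=u+\eps$. On $\Omega$, the inequality $\|W\|>t_+$ implies $Q\ge u$. Therefore $\Pr(Q<u)\le u+2\eps+1/n$, which is also true when $u+\eps\ge1$. Thus
\begin{equation}\label{eq:unif}
|\Pr(Q<u)-u|\le3\eps+1/n\qquad\text{for all }u\in[a/2,1].
\end{equation}

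\noindent\textbf{Step 3: the Monte Carlo error}

Given the data, $N\hat F(\|W\|^2)$ is binomial with parameters $N$ and $Q$, and $\mathcal R$ occurs when it is at least $r:=\lfloor aN\rfloor+1\le N$. Hence $\Pr(\mathcal R^c)=\Pr(Q<B)$, where $B$ is the $r$th smallest of $N$ independent uniform variables on $[0,1]$, independent of the data. This beta variable has mean $r/(N+1)$ and variance at most $1/(4N)$. So $|\E B-a|\le1/(N+1)$ and $\E(B-a)^2\le1/N$, whence $\Pr(B<a/2)\le4/(a^2N)$. Conditioning on $B$ and using \eqref{eq:unif} gives
\[
|\Pr(\mathcal R^c)-a|\le3\eps+\frac1n+\frac4{a^2N}+\frac1{N+1}\le C_\gamma\Big(\eta+\frac1N\Big).
\]
\hfill$\Box$

\subsubsection{Proof of Corollary~\ref{cor:dkv}}

All logarithms in front of the brackets in $d_n$ and $\tilde d_n$ exceed one. If $T<T_0$, both rates are at least $T_0^{-q}$, and any $C_\gamma\ge T_0^q$ works. If $T\ge T_0$, apply Theorem~\ref{thm:main}. We have $L\le2\log(K+2)\log n$, the exponents $\frac{1-\alpha}{6\alpha-1}$ and $\frac{1/2-\alpha}{6\alpha-1}$ both exceed $-1/6$, and $1/N\le\sqrt{\log(N)/N}$ for $N\ge2$. Hence $\eta+1/N$ is at most $2^{5/2}d_n$ in the first case and at most $2^{5/2}\tilde d_n$ in the second.\hfill$\Box$

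\subsection{Technical results}\label{sec:technical}

\subsubsection{Moment and Eigenvalue Bounds}

The functional structure of the data enters only through the first lemma.

\begin{lemma}\label{lem:grid}
\begin{itemize}
\item[(i)] $\|X_1^k\|_p\le Cp$ for all $k$ and $p\ge2$.
\item[(ii)] $\sum_{j>J}\lambda_{kj}\le CJ^{-2q}$ for all $k$ and all integers $J\ge1$.
\item[(iii)] There is $T_0$, depending only on the model parameters, such that $\max_k\lambda_{k1}\ge v_-/4$ for $T\ge T_0$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:moments}
We have $\E\|X_1\|^4\le CL^4$ and $\E\|G\|\le C\sqrt L$. If $L\le n$, then
\[
\E\|\tilde\Sigma-\Sigma\|_\diamond\le CL^{5/2}n^{-1/2},\qquad
\Pr\big(\|\hat\Sigma-\Sigma\|_\diamond>CL^{5/2}n^{-1/2}\big)\le1/n.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:grid}}

Write $f=\tilde f^k$, and recall that $\|\xi\|_p\le Cp\|\xi\|_{\Psi_1}$ for any real random variable $\xi$.

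(i) Almost surely $\int f^2=\sum_j(\phi_j^k)^2$. By Minkowski's inequality, (A2) and $\alpha>1/2$, we get $\|\int f^2\|_{p/2}\le\sum_j\|\phi_j^k\|_p^2\le Cp^2$. Since $|f(t)|\le\int|f(t)-f(t')|\,dt'+(\int f^2)^{1/2}$, condition (A1) gives $\|f(t)\|_p\le Cp$ for every $t$. Finally, $\|X_1^k\|_p^2\le T^{-1}\sum_\ell\|f(t_\ell)\|_p^2$.

(ii) Let $Y$ be obtained from $X_1^k$ by replacing each $t_\ell$ by $\lceil Jt_\ell\rceil/J$. Then $Y$ lies in a fixed subspace of dimension at most $J$. The orthogonal projection $\Pi$ onto this subspace satisfies $\Tr(\Pi\Sigma_{kk})\le\sum_{j\le J}\lambda_{kj}$. So, by (A1),
\[
\sum_{j>J}\lambda_{kj}\le\E|X_1^k-\Pi X_1^k|^2\le\E|X_1^k-Y|^2\le CJ^{-2q}.
\]

(iii) By (A3), there are $k$ and $\psi$ with $\int\psi^2=1$ and $\|\int\psi f\|_2>\sqrt{v_-}$. Define $u\in\R^T$ by $u_\ell:=\sqrt T\int_{(\ell-1)/T}^{\ell/T}\psi$, so that $|u|\le1$ by the Cauchy--Schwarz inequality. Then (A1) gives
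\[
\sqrt{\lambda_{k1}}\ge\|\langle u,X_1^k\rangle\|_2=\Big\|\int_0^1\psi(t)f(\lceil Tt\rceil/T)\,dt\Big\|_2\ge\sqrt{v_-}-CT^{-q}.
\]
Choose $T_0$ with $CT_0^{-q}\le\sqrt{v_-}/2$.\hfill$\Box$

\bigskip\noindent\textbf{Proof of Lemma~\ref{lem:moments}}

The Marcinkiewicz--Zygmund inequality \citep[Theorem 2.1]{R09} gives, for centered i.i.d.\ real $\xi_i$ and $p\ge2$,
\begin{equation}\label{eq:mz}
\Big\|\sum_{i=1}^n\xi_i\Big\|_p\le\sqrt{pn}\,\|\xi_1\|_p .
\end{equation}
The same holds for vectors and matrices: apply the $p$th power of \eqref{eq:mz} to $\langle z,\xi_i\rangle$ and integrate over a standard Gaussian $z$.

Take $p=4L$. The $L^p$ norm of a maximum of at most $2K^2$ variables is at most $(2K^2)^{1/p}\le2$ times the largest of their $L^p$ norms. The first two claims now follow from Lemma~\ref{lem:grid}(i) and $\|G^k\|_p^2\le p\Tr\Sigma_{kk}\le Cp$.

Let $Y_i$ be either $X_i$ or $(X_i-X_i')/\sqrt2$, so that $\E Y_iY_i^\top=\Sigma$. The blocks of $Y_iY_i^\top$ have Frobenius norms $|Y_i^k||Y_i^l|$, and the diagonal blocks have traces $|Y_i^k|^2$. All of these have $L^p$ norm at most $Cp^2$. By \eqref{eq:mz}, the $L^p$ norm of $\|n^{-1}\sum_iY_iY_i^\top-\Sigma\|_\diamond$ is at most $Cp^{5/2}n^{-1/2}$. This settles $\tilde\Sigma$. Again by \eqref{eq:mz}, the $L^p$ norm of $\|WW^\top/n\|_\diamond=\max_k|W^k|^2/n$ is at most $Cp^3/n\le Cp^{5/2}n^{-1/2}$. The claim for $\hat\Sigma$ follows from Markov's inequality in the form $\Pr(|\xi|>3\|\xi\|_p)\le3^{-p}\le1/n$.\hfill$\Box$

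\subsubsection{Anti-Concentration Bounds}

\begin{lemma}\label{lem:ac}
For all $t\ge s>0$ and $\delta>0$, we have $\Pr(t\le\|G\|\le t+\delta)\le C_sL^{3/2}\delta+1/n$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:ac}}

Let $\kappa$ be the first index with $|G^\kappa|=\|G\|$. Put $w:=G^\kappa/|G^\kappa|$, with $w:=0$ if $G=0$, and let $\sigma^2:=w^\top\Sigma_{\kappa\kappa}w$ be the variance in this maximizing direction. We split according to whether $\sigma^2\ge\tau$, for a number $\tau>0$ chosen below.

\medskip\noindent\textbf{Step 1: anti-concentration when $\sigma^2\ge\tau$}

Let $G'$ be an independent copy of $G$, and let $h>0$. Then $\|G+hG'\|\ge\|G\|+h\langle w,(G')^\kappa\rangle$, and given $G$ the inner product is $N(0,\sigma^2)$. On the other hand, $G+hG'$ has the law of $\sqrt{1+h^2}\,G$. So, for a standard normal $\zeta$ independent of $G$,
\[
\E(\|G\|-t+h\sigma\zeta)^+\le\E\big(\sqrt{1+h^2}\,\|G\|-t\big)^+\le\E(\|G\|-t)^++\tfrac12h^2\,\E\|G\|.
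\]
For $x\in\R$ and $y\ge0$, the symmetry of $\zeta$ gives $\E(x+y\zeta)^+-x^+=\E(y\zeta-|x|)^+$. This is nonnegative, and it is at least $\delta\,\E(\zeta-1)^+$ when $|x|\le\delta\le y$. Apply this conditionally on $G$, with $x=\|G\|-t$, $y=h\sigma$ and $h=\delta/\sqrt\tau$. Dividing by $\delta$, we obtain
\begin{equation}\label{eq:ac}
\Pr\big(t\le\|G\|\le t+\delta,\ \sigma^2\ge\tau\big)\le\frac{C\delta\,\E\|G\|}\tau .
\end{equation}

\noindent\textbf{Step 2: small variance is unlikely when $\|G\|\ge s$}

In an eigenbasis of $\Sigma_{kk}$, the coordinates of $G^k$ are $\sqrt{\lambda_{kj}}\,z_{kj}$, where for fixed $k$ the $z_{kj}$ are independent and standard normal. Let $R_k:=\sum_{j:\lambda_{kj}<2\tau}\lambda_{kj}z_{kj}^2$. Since
\[
\sigma^2\|G\|^2=\sum_j\lambda_{\kappa j}^2z_{\kappa j}^2\ge2\tau(\|G\|^2-R_\kappa),
\]
the inequalities $\|G\|\ge s$ and $\sigma^2<\tau$ together force $R_\kappa>s^2/2$.

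By Lemma~\ref{lem:grid}(ii), there is an integer $1\le J\le C_s$ with $\sum_{j>J}\lambda_{kj}\le s^2/16$ for all $k$. Take $\tau:=s^2/(32JL)$. Then $\E R_k\le2\tau J+s^2/16\le s^2/8$. Using Markov's inequality for $\exp(R_k/(8\tau))$ and the bound $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$,
\[
\Pr(R_k>s^2/2)\le e^{-s^2/(16\tau)}\prod_{j:\lambda_{kj}<2\tau}\Big(1-\frac{\lambda_{kj}}{4\tau}\Big)^{-1/2}
\le\exp\Big(\frac{\E R_k}{4\tau}-\frac{s^2}{16\tau}\Big)\le e^{-JL}\le\frac1{Kn}.
\]
A union bound over $k$ yields $\Pr(\|G\|\ge s,\ \sigma^2<\tau)\le1/n$. Add this to \eqref{eq:ac} and use $\E\|G\|\le C\sqrt L$.\hfill$\Box$

\subsubsection{Gaussian Approximation and Comparison for Mixed Norms}

The following proposition is the input to the proof of Theorem~\ref{thm:main}. The lemma after it collects the properties of the function $m_t$ in \eqref{eq:m}, where $b=n^{1/6}$.

\begin{proposition}\label{prop:approx}
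For every $s>0$, there are a constant $C_s$ and an event $\Omega$ with $\Pr(\Omega)\ge1-1/n$ such that
\[
\sup_{t\ge s}|\Pr(\|W\|\le t)-F(t)|\le C_s\eta,\qquad\text{and}\qquad\sup_{t\ge s}|F^e(t)-F(t)|\le C_s\eta\quad\text{on }\Omega.
\]
\end{proposition}

\begin{lemma}\label{lem:smooth}
Let $\delta:=L/b$ and $t\in\R$. The function $m_t$ is smooth, and for all $x,u\in(\R^T)^K$, all $KT\times KT$ matrices $A$ and $1\le j\le4$,
\begin{gather}
\mathbf1\{\|x\|\le t-\delta\}-1/n\le m_t(x)\le\mathbf1\{\|x\|\le t+\delta\}+1/n,\label{eq:sandwich}\\
|\partial_u^jm_t(x)|\le Cb^j\|u\|^j,\qquad|\langle\nabla^2m_t(x),A\rangle|\le b^2\|A\|_\diamond.\label{eq:deriv}
\end{gather}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:smooth}}

Write $m_t=e^{-U}$, so that $\frac12e^{b(\|x\|-t)}\le U(x)\le Ke^{b(\|x\|-t)}$. Then $U\le1/n$ when $\|x\|\le t-\delta$, and $U\ge n/2\ge\log n$ when $\|x\|>t+\delta$. This gives \eqref{eq:sandwich}.

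For $y\in\R^T$ we have $\cosh(b|y|)=\omega(|y|^2)$, where $\omega(z)=\sum_{i\ge0}b^{2i}z^i/(2i)!$ is entire with nonnegative coefficients. In particular, $U$ is smooth. The coefficients of the polynomial $\theta\mapsto|y+\theta v|^2$ are bounded in absolute value by those of $(|y|+\theta|v|)^2$. Therefore
\[
|\partial_v^j\cosh(b|y|)|\le\frac{d^j}{d\theta^j}\cosh\big(b|y|+\theta b|v|\big)\Big|_{\theta=0}\le(b|v|)^j\cosh(b|y|).
\]
Summing over blocks gives $|\partial_u^jU|\le(b\|u\|)^jU$, and also $\sum_k|\nabla_kU|\le bU$, where $\nabla_k$ is the gradient in $x^k$. By the chain rule, $|\partial_u^jm_t|\le C(b\|u\|)^j(1+U)^je^{-U}$, which proves the first part of \eqref{eq:deriv}.

The Hessian of $\cosh(b|y|)$ is $2\omega'(|y|^2)I_T+4\omega''(|y|^2)yy^\top$. Both coefficients are nonnegative, and differentiating $\omega(\rho^2)=\cosh(b\rho)$ twice shows that $2\omega'(|y|^2)+4\omega''(|y|^2)|y|^2=b^2\cosh(b|y|)$. As $\nabla^2U$ is block diagonal, it follows that $|\langle\nabla^2U,A\rangle|\le b^2U\|A\|_\diamond$. Hence
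\[
|\langle\nabla^2m_t,A\rangle|=e^{-U}\big|\nabla U^\top A\,\nabla U-\langle\nabla^2U,A\rangle\big|\le e^{-U}(U^2+U)\,b^2\|A\|_\diamond\le b^2\|A\|_\diamond .
\]
\hfill$\Box$

\bigskip\noindent\textbf{Proof of Proposition~\ref{prop:approx}}

We may assume $\eta\le\min\{1,s/4\}$, as the claim is otherwise trivial. Then $L\le n$ and $\delta=L/b\le s/4$. Let $\Omega$ be the event $\{\|\hat\Sigma-\Sigma\|_\diamond\le CL^{5/2}n^{-1/2}\}$ from Lemma~\ref{lem:moments}.

\medskip\noindent\textbf{Step 1: interpolation}

Fix $t\in\R$. For $0<\theta<1$, let $g_\theta(x):=\theta^{-1}\E\,m_t(\sqrt\theta\,x+\sqrt{1-\theta}\,G)$. This function inherits the bounds \eqref{eq:deriv} on the Hessian and on the fourth derivative. Let $V$ be an integrable random vector independent of $G$. Differentiating $\E\,m_t(\sqrt\theta\,V+\sqrt{1-\theta}\,G)$ in $\theta$ and integrating by parts in $G$ gives
\begin{equation}\label{eq:interp}
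\E\,m_t(V)-\E\,m_t(G)=\frac12\int_0^1\E\big[\langle\nabla g_\theta(V),V\rangle-\langle\nabla^2g_\theta(V),\Sigma\rangle\big]\,d\theta .
\end{equation}
We abbreviate $g=g_\theta$ in the next two steps.

\medskip\noindent\textbf{Step 2: the bootstrap vector}

Let $\E_e$ denote expectation given the data. Since $W^e$ is conditionally $N(0,\hat\Sigma)$, integration by parts gives $\E_e\langle\nabla g(W^e),W^e\rangle=\E_e\langle\nabla^2g(W^e),\hat\Sigma\rangle$. By \eqref{eq:interp} and \eqref{eq:deriv}, on $\Omega$ we have for every $t$
\begin{equation}\label{eq:boot}
|\E_e\,m_t(W^e)-\E\,m_t(G)|\le b^2\|\hat\Sigma-\Sigma\|_\diamond\le C\eta .
\end{equation}

\noindent\textbf{Step 3: the normalized sum}

The vector $W$ satisfies the same identity approximately, with $\tilde\Sigma$ in place of $\hat\Sigma$. To see this, put $D_i:=(X_i-X_i')/\sqrt n$. Swapping $X_i$ and $X_i'$ shows that $(W,D_i)$ and $(W-D_i,-D_i)$ have the same law. As $X_i'$ is centered and independent of $W$,
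\begin{align*}
\E\langle\nabla g(W),X_i/\sqrt n\rangle=\E\langle\nabla g(W),D_i\rangle
&=\frac12\E\langle\nabla g(W)-\nabla g(W-D_i),D_i\rangle\\
&=\frac12\E\int_0^1\partial_{D_i}^2g(W-\rho D_i)\,d\rho .
\end{align*}
By the trapezoidal rule, the integral differs from the average of the two endpoint values of its integrand by at most $\frac1{12}\sup_x|\partial_{D_i}^4g(x)|\le Cb^4\|D_i\|^4$. By the same swap, both endpoint values have expectation $\E\langle\nabla^2g(W),D_iD_i^\top\rangle$. Summing over $i$ and noting that $\tilde\Sigma=\frac12\sum_iD_iD_i^\top$, we get
\[
\big|\E\langle\nabla g(W),W\rangle-\E\langle\nabla^2g(W),\tilde\Sigma\rangle\big|\le Cb^4\,\E\|X_1\|^4/n .
\]
Now \eqref{eq:interp}, \eqref{eq:deriv} and Lemma~\ref{lem:moments} yield, for every $t$,
\begin{equation}\label{eq:clt}
|\E\,m_t(W)-\E\,m_t(G)|\le b^2\,\E\|\tilde\Sigma-\Sigma\|_\diamond+Cb^4L^4/n\le C(\eta+\eta^2)\le C\eta .
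\end{equation}

\noindent\textbf{Step 4: removing the smoothing}

Let $t\ge s$. Applying \eqref{eq:clt} and \eqref{eq:sandwich} at $t-\delta$ and at $t+\delta$ gives
\[
F(t-2\delta)-C\eta\le\Pr(\|W\|\le t)\le F(t+2\delta)+C\eta .
\]
By \eqref{eq:boot}, the same inequalities hold for $F^e(t)$ on $\Omega$. Since $t-2\delta\ge s/2$, Lemma~\ref{lem:ac} shows that
\[
F(t+2\delta)-F(t-2\delta)\le C_sL^{3/2}\delta+1/n\le C_s\eta ,
\]
and both claims follow.\hfill$\Box$

\end{document}
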